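# Robustness Forces Message Passing: A Converse to the MMD Graph Kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MMD graph kernel (MMD-GK) of Sun & Fan (2024) encodes nodes by message passing, treats a graph as the distribution of its node representations, and is robust to perturbations. This paper proves a converse: on almost every sparse graph with a prescribed node distribution, robustness forces this design. First, every bounded equivariant node encoder, of any architecture, dimension or running time, is approximated by $k$ further rounds of message passing. The error is controlled by its sensitivity to editing an $O(1/k)$ fraction of the edges. Second, for bounded degree and a fixed label set, every positive semidefinite graph kernel is a function of the node distribution, up to its sensitivity to $O(n/\log n)$ edits. Hence every robust kernel is approximately a linear image of a single MMD-GK. Third, both rates are optimal, and Hilbert geometry is essential: a robust, polynomial-time alignment distance separates graphs that no robust kernel separates.

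## 1 INTRODUCTION

A useful graph metric should distinguish different graphs and change little under small edits (O'Bray et al., 2022). Sun & Fan (2024) construct such a metric in two steps. They compute node representations by message passing, and then compare the empirical distributions of these representations by maximum mean discrepancy (MMD). The design rests on the assumption that a graph can be regarded as a sample of nodes from a population. Their main theorems bound its response to perturbations.

It is natural to ask what this assumption costs. Higher-order networks, graph transformers and spectral encodings can distinguish more graphs than message passing, and the indicator of isomorphism is a kernel that distinguishes all of them. Could some other encoder or kernel be robust and still see more?

Robustness alone does not rule this out. Two independent supercritical sparse random graphs have nearly the same local statistics but are $\Omega(n)$ edits apart (Bollobás & Riordan, 2011). A robust metric is free to separate them, and the normalized edit distance does so.

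We show that equivariance and Hilbert geometry remove this freedom. Fix a node distribution and consider all graphs that have it. On all but a tiny fraction of them, every robust node encoder is close to a message-passing network (Theorem 1), and the feature map of every robust kernel is close to a constant (Theorem 2). The constant varies continuously with the node distribution, which makes MMD-GK universal among robust kernels (Corollary 1). Theorems 3 and 4 show that the rates are tight and that the conclusion fails for general metrics. To our knowledge, this is the first derivation of the two steps of MMD-GK from robustness, with no assumption on the architecture.

## 2 PRELIMINARY

Throughout, $\Delta\ge2$ and $\mathcal H$ is a real Hilbert space.

**Definition 1.** *(Labeled Graphs) Let $\mathcal G$ be the set of simple graphs on $[n]$ with maximum degree at most $\Delta$ and node labels $y_G(v)$ in a finite set $\mathcal Y$. The number of edits between $G$ and $H$ is*
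$$\rho(G,H)=|E(G)\triangle E(H)|+|\{v:y_G(v)\ne y_H(v)\}|.$$

**Definition 2.** *(Encoders and Kernels) A node encoder is any map $Z=(z_v)_{v\in[n]}:\mathcal G\to\mathcal H^n$ with $z_{\pi v}(\pi G)=z_v(G)$ for all permutations $\pi$. We use the norm $\|Z\|^2=\frac1n\sum_v\|z_v\|^2$. A graph kernel is any function $K(G,H)=\langle\Phi(G),\Phi(H)\rangle$ with $\Phi:\mathcal G\to\mathcal H$ invariant under isomorphism. Its distance is $d_K(G,H)=\|\Phi(G)-\Phi(H)\|$.*

**Definition 3.** *(Robustness) The modulus of an encoder is*
$$\omega_Z(\epsilon)=\max\{\|Z(G)-Z(H)\|:\rho(G,H)\le\lceil\epsilon n\rceil\}.$$
*The modulus $\omega_K$ is defined in the same way from $\Phi$. A sequence of encoders or kernels indexed by $n$ is robust if $\lim_{\epsilon\to0}\limsup_n\omega(\epsilon)=0$.*

One can pass from $G$ to $H$ inside $\mathcal G$ by performing deletions before insertions. Hence, for $t=\lceil\epsilon n\rceil\ge1$,
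$$\|Z(G)-Z(H)\|\le\lceil\rho(G,H)/t\rceil\,\omega_Z(\epsilon),\tag{1}$$
and likewise for kernels.

**Definition 4.** *(Node Distribution) The Weisfeiler–Leman colors are $c_0(v)=y_G(v)$ and $c_{l+1}(v)=(c_l(v),\{\!\{c_l(u):u\sim v\}\!\})$. The level-$L$ node distribution $\mu_G^L$ is the law of $c_L(v)$ for a uniform node $v$. A level-$L$ class is a nonempty set consisting of all graphs in $\mathcal G$ with a given $\mu^L$.*

The functions of $c_l(v)$ are exactly what $l$ rounds of message passing can compute (Xu et al., 2019; Morris et al., 2019). One edit changes $c_l$ at no more than $4\Delta^l$ nodes. So for fixed $l$ and $\Delta$, every uniformly bounded function of $c_l(v)$ is robust.

Our statements concern the uniform distribution on a class. They therefore also apply to any random graph whose likelihood depends only on $\mu^L$. Examples are random regular graphs with independent labels, uniform graphs with given degrees, sparse Erdős–Rényi graphs conditioned on a degree bound, and energy-based models with a message-passing energy.

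## 3 ROBUST NODE ENCODERS

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $L\ge1$, and let $\mathcal C$ be a level-$L$ class with at most $q$ colors and average degree at most $\bar d$, where $1\le\bar d\le\Delta$. Let $k$ be an integer with*
$$1\le k\le\frac{c\log n}{\log(q\Delta)}.\tag{2}$$
*For every node encoder with $\|z_v(G)\|\le1$, there is a function $f$ from level-$(L+k)$ colors to the unit ball of $\mathcal H$ such that*
$$\Big(\frac1n\sum_v\|z_v(G)-f(c_{L+k}(v))\|^2\Big)^{1/2}\le14\,\omega_Z(\bar d/k)+n^{-1/25}$$
*for all but an $\exp(-n^{3/4})$ fraction of the graphs $G\in\mathcal C$.*

The proof is in Appendix B.1. Three points are worth noting. 1) The function $f$ depends on the graph only through $\mu^L_G$, so the approximating model is a message-passing network with one global readout. 2) For a robust encoder, the depth needed for a given accuracy does not grow with $n$. 3) On unlabeled random regular graphs all colors coincide, so a robust positional encoding gives almost all nodes almost the same vector.

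## 4 ROBUST GRAPH KERNELS

### 4.1 REDUCTION TO NODE DISTRIBUTIONS

**Theorem 2.** *Let $L,q,\bar d,k$ be as in Theorem 1, and let $K$ be any graph kernel. To each level-$L$ class with at most $q$ colors and average degree at most $\bar d$, with node distribution $\mu$, one can assign $\phi_\mu\in\mathcal H$ so that:*

*(a) $\|\Phi(G)-\phi_\mu\|\le25\,\omega_K(\bar d/k)$ for all but an $\exp(-n/k^2)$ fraction of the class;*

*(b) $\|\phi_\mu-\phi_\nu\|\le50\,\omega_K(\bar d/k)+\omega_K(7\Delta\,\mathrm{TV}(\mu,\nu))$ for any two such classes.*

Here $\mathrm{TV}$ is total variation distance. Call a graph *typical* if it satisfies the inequality in (a). Any two typical graphs obey
$$d_K(G,H)\le100\,\omega_K(\bar d/k)+\omega_K\big(7\Delta\,\mathrm{TV}(\mu_G^L,\mu_H^L)\big).\tag{3}$$
For fixed $q$ and $\Delta$, we may take $k$ of order $\log n$. Resampling the whole graph within its class then moves it, up to a constant factor, no further than $O(n/\log n)$ edits can.

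Exceptional graphs are unavoidable. All unlabeled cubic graphs form one class, and triangle density robustly separates a disjoint union of 4-cliques from almost all of them.

### 4.2 UNIVERSALITY OF MMD-GK

In this subsection $\Delta$, $\mathcal Y$ and $L\ge1$ are fixed. Fix also a message-passing encoder that maps the finitely many level-$L$ colors to distinct Euclidean points, a Gaussian bandwidth, and $\gamma>0$. Let $\Psi$ be the feature map of the resulting kernel $\exp(-\gamma\,\mathrm{MMD}^2)$. This is the single-bandwidth MMD-GK, with an injective encoder in place of graph convolution.

**Corollary 1.** *For all $\epsilon,\eta>0$ there are $R,n_0,c'>0$ such that the following holds for $n\ge n_0$. For every graph kernel with $K(G,G)\le1$, there is a linear operator $T$ of rank and norm at most $R$ such that*
$$\|\Phi(G)-T\Psi(G)\|\le101\,\omega_K(\epsilon)+\eta$$
*for all but an $e^{-c'n}$ fraction of every level-$L$ class.*

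**Corollary 2.** *Fix $\epsilon>0$, and let $G,H$ be independent uniform members of a level-$L$ class $\mathcal C$. Each of the following holds with probability $1-o(1)$.*

*(a) For a given encoder with $\|z_v\|\le1$, the 2-Wasserstein distance between the empirical distributions of $Z(G)$ and $Z(H)$ is at most $28\,\omega_Z(\epsilon)+o(1)$.*

*(b) For a given family of $e^{o(n)}$ kernels, $\max_Kd_K(G,H)\le50\max_K\omega_K(\epsilon)$.*

*(c) For a given kernel with $K(G,G)\le1$, the MMD under $K$ between the point mass at $G$ and the uniform distribution on $\mathcal C$ is at most $50\,\omega_K(\epsilon)+o(1)$.*

By (a) and (b), neither a Wasserstein readout nor a maximum over a subexponential kernel family avoids the reduction. By (c), a generative model that memorizes one typical graph gets a nearly perfect MMD score under any given robust kernel.

### 4.3 TIGHTNESS ANALYSIS

For even $n$, let $\mathbb G_{n,r}$ be a uniform cubic graph with independent uniform labels in $[r]$.

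**Theorem 3.** *Let $\Delta=3$ and $4\le r\le n^{1/10}$, and draw $G,H$ independently from $\mathbb G_{n,r}$.*

*(a) For an absolute constant $C$, every kernel satisfies $d_K(G,H)\le101\,\omega_K(C\log r/\log n)$ with probability $1-o(1)$.*

*(b) Some kernel with $K(G,G)=1$ and $\omega_K(\epsilon)^2\le48(\epsilon+1/n)\log n/\log r$ satisfies $K(G,H)\to0$ in probability.*

*(c) Let instead $\Delta=2$, and let $G$ be a uniform 2-regular graph with independent uniform labels $\pm1$. For each fixed $R\ge1$, there is an encoder with values in $[-1,1]$ and $\omega_Z(\epsilon)^2\le24R(\epsilon+1/n)$ whose least mean squared distance to a function of $c_{R-1}$ tends to $1/2$ in probability.*

Parts (a) and (b) show that the range (2) is optimal up to a constant factor. Part (c) shows that the extra depth $k$ in Theorem 1 cannot be replaced by $o(k)$.

Finally, consider the alignment distance of Bento & Ioannidis (2018),
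$$D(G,H)=\frac1n\min_S\Big(\|A_GS-SA_H\|_1+\sum_{u,v}S_{uv}\mathbf 1[y_G(u)\ne y_H(v)]\Big).$$
Here $A_G,A_H$ are adjacency matrices, $S$ is doubly stochastic, and $\|\cdot\|_1$ is the entrywise norm. This is a linear program. Multiplying optimal matrices gives the triangle inequality, and $S=I$ gives $D\le2\rho/n$. So $D$ is a robust, invariant, efficiently computable pseudometric.

**Theorem 4.** *If $r\ge1024$ and $G,H$ are independent draws from $\mathbb G_{n,r}$, then $D(G,H)\ge1/10$ with probability $1-o(1)$.*

## 5 RELATED WORK

Earlier results and the sources of our tools are discussed in Appendix A.

## 6 CONCLUSION

On typical sparse graphs, both steps of MMD-GK follow from robustness. Robust encoders reduce to message passing, and robust kernels reduce to node distributions, at optimal rates. The results are asymptotic, assume discrete labels, and allow exceptional graphs. In particular, they do not describe small molecular benchmarks. A natural next question is whether a similar theorem holds for classes that also prescribe short cycles.

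## A RELATED WORK

### A.1 ROBUSTNESS AND EXPRESSIVITY

Sun & Fan (2024) and Chuang & Jegelka (2022) prove stability bounds for particular message-passing models. Böker et al. (2023) identify the topology that message passing induces. Zhang et al. (2026) give sufficient conditions for a network to remain discriminative under noise. We go in the opposite direction, from stability to architecture.

For hyperfinite graphs, Newman & Sohler (2013) show that local statistics determine a graph up to $\epsilon n$ edits, so every robust metric is local. This fails for the graphs in Theorem 4.

### A.2 SYMMETRY AND LOW DEGREE

Khot & Naor (2006) use Fourier analysis to prove nonembeddability of quotients of the cube. For code quotients, invariant functions have no nonconstant low-degree part. For transitive permutation groups, they obtain a logarithmic $L_1$ distortion bound, which does not exclude kernels with modulus $\sqrt\epsilon$. In our setting the low-degree part does not vanish. We use the fact that it takes few values.

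Friedgut (1999) shows that monotone graph properties with coarse thresholds are governed by small subgraphs. Montanari & Wein (2022) relate equivariant low-degree polynomials to message passing in Gaussian matrix estimation. Both are precedents for Theorem 1. Mao et al. (2024) show that fluctuations of tree counts survive *random* edits, which explains why Theorem 2 uses arbitrary edits. The use of common subgraphs in Theorem 4 is related to Ganassali & Massoulié (2020).

The colored configuration model follows Bordenave & Caputo (2015) and Stamm et al. (2022). We also use the transposition spectrum (Diaconis & Shahshahani, 1981), its relation to degree (Ellis et al., 2011), Kocay's (1981) counting identity, the switching martingale (Wormald, 1999), and the blowing-up method (Ahlswede et al., 1976).

## B PROOF FOR THEOREMS

### B.1 PROOF OF THEOREM 1

*Proof.* Put $B=(q\Delta)^k$, $t=\lceil\bar dn/k\rceil$ and $\omega=\omega_Z(\bar d/k)$. Then $2\le B\le n^c$ and $k,q,\Delta\le B$. By choosing $c$ small, we may assume that $n$ exceeds any absolute constant, that $B\le n^{0.01}$, and that each quantity $B^{O(1)}\log n$ below is at most $n^{0.1}$.

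**Configurations.** Fix $G_0\in\mathcal C$. Let $\chi$ and $\bar\chi$ be its colorings at levels $L$ and $L-1$. For each node $u$ and each neighbor $v$, give $u$ a *stub* of type $(\bar\chi(u),\bar\chi(v))$. There are at most $q^2$ types. Nodes with equal $\chi$ have the same label and the same number of stubs of each type.

A *configuration* $M$ is a perfect matching of the stubs that pairs type $(a,b)$ with type $(b,a)$. It has $m\le\bar dn/2$ pairs and defines a multigraph on $[n]$. Let $G(M)\in\mathcal G$ be this multigraph with loops erased, parallel edges merged, and the labels of $G_0$. Put $\mathrm{dist}(M,M')=|M\setminus M'|$, so that $\rho(G(M),G(M'))\le2\,\mathrm{dist}(M,M')$. Probabilities refer to a uniform $M$. Loops and double edges count as cycles.

**Lemma 1.** *(a) Conditioned on $M$ being simple, $G(M)$ has, up to isomorphism, the law of a uniform member of $\mathcal C$.*

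*(b) For $j\ge1$, the expected number of stubs on cycles of length at most $j$ is at most $4q^2\Delta^j$.*

*(c) $\Pr[M\text{ is simple}]\ge\frac12(\Delta n)^{-38q^2\Delta^2}$.*

*(d) If $s>0$ and $\Pr[\mathcal A]>e^{-s^2/(16\bar dn)}$, then $\Pr[\mathrm{dist}(M,\mathcal A)\ge s]\le e^{-s^2/(16\bar dn)}$.*

In particular, $\Pr[M\text{ is simple}]\ge\exp(-n^{0.1})$.

**Patterns.** A set $P$ of disjoint type-compatible pairs spans a $\chi$-colored multigraph on the nodes it touches. Its isomorphism type is a *pattern*. Marking a node $v$ as root, and adding it as an isolated node if necessary, gives the *rooted pattern* of $(P,v)$. Let $N_Q(M)$ count the sets $P\subseteq M$ with pattern $Q$. For rooted $Q$, let $N_Q(M,v)$ count those for which $(P,v)$ has rooted pattern $Q$.

The *signature* $\sigma(M)$ lists $N_Q(M)$ for all connected unrooted patterns with between $1$ and $k$ edges. Write $F(M)=Z(G(M))$.

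**Lemma 2.** *There are vectors $w_Q$, indexed by rooted patterns with at most $k$ edges, such that $\tilde F_v(M)=\sum_QN_Q(M,v)w_Q$ satisfies $\mathbb E\|F-\tilde F\|^2\le41\omega^2$. For any kernel, the same holds for $\Phi(G(M))$, with unrooted patterns and $\omega=\omega_K(\bar d/k)$.*

**Lemma 3.** *For patterns with at most $k$ edges, each $N_Q(M)$ is determined by $\sigma(M)$. Each $N_Q(M,v)$ is determined by $\sigma(M)$ and the counts at $v$ of connected rooted patterns with at most $k$ edges.*

**A common signature.** Let $M^\circ$ be the union of all connected $P\subseteq M$ with $|P|\le k$ that contain a cycle. Each pair of $M^\circ$ lies within distance $k$ of a cycle of length at most $k$, and a ball of radius $k$ has at most $2\Delta^k$ nodes. By Lemma 1(b), Lemma 2 and Markov's inequality, with probability at least $1/2$ we have both
$$|M^\circ|\le32q^2\Delta^{2k+1}\quad\text{and}\quad\|F(M)-\tilde F(M)\|\le13\omega.\tag{4}$$

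We count the signatures that occur under (4). The entries for non-trees are determined by $M^\circ$, which has at most $\exp(B^{O(1)}\log n)$ possible values. There are at most $\sum_{j\le k}4^jq^{j+1}=B^{O(1)}$ colored trees, and the count of each is an integer in $[0,(\Delta n)^k]$. So at most $\exp(B^{O(1)}\log n)$ signatures occur. By pigeonhole, there is a set $\mathcal A$ of configurations with
$$\Pr[\mathcal A]\ge\exp(-n^{0.1})\tag{5}$$
on which (4) holds and $\sigma$ is constant.

**The local function.** Let $T_k(M,v)$ be the $\chi$-colored tree of non-backtracking walks of length at most $k$ from $v$. Suppose $M^\circ$ does not touch $v$. Then every connected subgraph with at most $k$ edges that contains $v$ is a tree. A locally injective map between trees is injective, so these subgraphs correspond bijectively and isomorphically to the rooted subtrees of $T_k(M,v)$ with at most $k$ edges.

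By Lemma 3, there is therefore a function $f$ such that $\tilde F_v(M)=f(T_k(M,v))$ whenever $M\in\mathcal A$ and $M^\circ$ does not touch $v$. Set $f=0$ on all other trees, and project its values onto the unit ball. The projection does not increase the distance to any $z_v$.

**Extension to almost all graphs.** Suppose $\mathrm{dist}(M,M')<n^{0.9}$ for some $M'\in\mathcal A$. Since $2n^{0.9}\le t$, we have $\|F(M)-F(M')\|\le\omega$. Discard the nodes touched by $(M')^\circ$, and those within distance $k$ in $M'$ of an endpoint of a pair in $M'\setminus M$. At most $5n^{0.91}$ nodes are discarded. Every other node has $T_k(M,v)=T_k(M',v)$. Therefore
$$\|F(M)-f(T_k(M,\cdot))\|\le14\omega+2\sqrt{5n^{-0.09}}\le14\omega+n^{-1/25}.$$

By (5) and Lemma 1(d), such an $M'$ exists except with probability $\exp(-n^{0.79}/16)$. Conditioning on simplicity multiplies this by at most $\exp(n^{0.1})$, which leaves it below $\exp(-n^{3/4})$.

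For simple $M$, the coloring $c_L$ equals $\chi$ (see the proof of Lemma 1(a)). Also, $k$ rounds of color refinement determine the depth-$k$ tree of non-backtracking walks (Krebs & Verbitsky, 2015). So $T_k(M,v)$ is a function of $c_{L+k}(v)$, and Lemma 1(a) finishes the proof. $\square$

### B.2 PROOF OF THEOREM 2

*Proof.* (a) Put $\omega=\omega_K(\bar d/k)$ and construct $\mathcal A$ as above, using the unrooted parts of Lemmas 2 and 3. On $\mathcal A$, the approximation $\tilde F$ is a constant vector, which we call $\phi_\mu$. If $\mathrm{dist}(M,\mathcal A)<6t$, then (1) and (4) give
$$\|\Phi(G(M))-\phi_\mu\|\le12\omega+13\omega=25\omega.\tag{6}$$
By Lemma 1(d), (6) fails with probability at most $\exp(-2n/k^2)$. After conditioning on simplicity, it fails with probability at most $\exp(-n/k^2)$.

(b) Let $\delta=\mathrm{TV}(\mu,\nu)$. Number the nodes so that the two colorings agree outside a set of $\delta n$ nodes, and identify the stubs at the other nodes. Each model has at most $\Delta\delta n$ unshared stubs.

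Choose a largest set of shared stubs that has equally many stubs of types $(a,b)$ and $(b,a)$, and an even number of each type $(a,a)$. Each model reduces to this set in at most $\Delta\delta n$ steps of the following kind: remove two specified stubs of reversed types, and join their partners if they were not paired with each other.

A step changes at most three edges. It commutes with the type-preserving permutations of the remaining stubs, and these act transitively on the reduced configurations. So it preserves uniformity.

Couple the two models so that their reduced configurations coincide. The two graphs then differ by at most $6\Delta\delta n+\delta n\le7\Delta\delta n$ edits. Since (6) has probability greater than $1/2$ in each model, it holds for both members of some coupled pair. The triangle inequality gives (b). $\square$

### B.3 PROOF OF COROLLARIES 1 AND 2

Take $\bar d=\Delta$ and $k=\lceil\Delta/\epsilon\rceil$. The number of possible colors is fixed, so (2) holds for large $n$.

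*Proof of Corollary 1.* On the simplex of color distributions, choose a continuous partition of unity $\psi_1,\dots,\psi_p$ whose supports have total variation diameter at most $\epsilon/(7\Delta)$. Let $u_i=\Phi(G_i)$, where $G_i$ is a typical graph whose node distribution lies in the support of $\psi_i$. If there is no such graph, let $u_i=0$. By (3), every typical $G$ satisfies
$$\Big\|\Phi(G)-\sum_i\psi_i(\mu_G^L)u_i\Big\|\le101\,\omega_K(\epsilon).$$

The Gaussian Gram matrix of distinct points is positive definite, so $\mathrm{MMD}^2$ is a positive definite quadratic form in $\mu-\nu$. Thus MMD-GK is a Gaussian kernel on the simplex, and its RKHS is dense in the continuous functions (Steinwart, 2001). Choose $g_i$ in this RKHS with $\sup|g_i-\psi_i|\le\eta/p$, and put $Tx=\sum_i\langle g_i,x\rangle u_i$. Its rank is at most $p$ and its norm is at most $\sum_i\|g_i\|$. Neither bound depends on $n$ or $K$. $\square$

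*Proof of Corollary 2.* For (a), regard $\mu_G^{L+k}$ as a feature map into a Euclidean space of fixed dimension. Its modulus at $\epsilon'$ is $O(\epsilon'+1/n)$. Theorem 2, applied with the largest integer allowed in (2), gives $\mathrm{TV}(\mu_G^{L+k},\mu_H^{L+k})=O(1/\log n)$ with probability $1-o(1)$. The images of these two distributions under the function $f$ of Theorem 1 are at 2-Wasserstein distance at most $2\sqrt{\mathrm{TV}}$. Now apply Theorem 1 to $G$ and to $H$.

Part (b) follows from Theorem 2(a) and a union bound. For (c), the mean of $\Phi$ over $\mathcal C$ is within $50\,\omega_K(\epsilon)+2e^{-n/k^2}$ of $\Phi(G)$ for every typical $G$. $\square$

### B.4 PROOF OF THEOREM 3

The configuration model for regular graphs of fixed degree is simple with probability bounded away from zero (Wormald, 1999). By Lemma 1(b), a uniform cubic graph therefore has $O(3^j)$ nodes on cycles of length at most $j$ in expectation. The same bound holds for 2-regular graphs.

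*Proof.* (a) The law $\mathbb G_{n,r}$ is uniform on a union of level-1 classes with $q\le r^4$. Given the edges, each color frequency has variance $O(1/n)$ and a mean that does not depend on the edges. Hence $\mathbb E\,\mathrm{TV}(\mu_G^1,\mu_H^1)=O(r^4/\sqrt n)=O(n^{-0.1})$. Apply (3) with the largest $k$ allowed by (2). If no $k$ is allowed, then for large $C$ the edit budget exceeds the diameter of $\mathcal G$, and the claim is trivial.

(b) Let $l$ be least with $b:=3\cdot2^l-2\ge4\log n/\log r$. Then $b\le12\log n/\log r$, and every ball of radius $l$ has at most $b$ nodes. Use the Bhattacharyya kernel
$$K(G,H)=\sum_a\sqrt{\mu_G^l(a)\mu_H^l(a)}.$$
One edit changes at most $2b$ colors, so $d_K^2\le\|\mu_G^l-\mu_H^l\|_1\le4b\rho/n$. This gives the modulus.

With probability $1-o(1)$, all but $o(n)$ nodes of $G$ have a radius-$l$ ball that is a tree on $b$ nodes. This tree has at most $2^b$ automorphisms. So such a node receives any specified color with probability at most $(2/r)^b\le r^{-b/2}\le n^{-2}$. Since $H$ has at most $n$ colors, $\mu_G^l(\operatorname{supp}\mu_H^l)\to0$ in probability. By Cauchy–Schwarz, this quantity bounds $K(G,H)^2$.

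(c) Let $z_v$ be half the sum of the labels at distance exactly $R$ from $v$. One edit affects at most $2(2R+1)$ nodes, each by at most $2$, which gives the modulus. With probability $1-o(1)$, all but $o(n)$ nodes lie on cycles longer than $2R+1$. At such a node, $z_v$ has variance $1/2$ and is independent of $c_{R-1}(v)$. By Chebyshev's inequality, the empirical law of $(c_{R-1}(v),z_v)$ converges to this product law on a finite set. The least squared error therefore tends to $1/2$. $\square$

### B.5 PROOF OF THEOREM 4

*Proof.* Put $\ell=\lfloor\frac12\log_2n\rfloor$. Call a node *good* if it lies on no cycle of length at most $\ell$ and no other node within distance two has its label. We have $3^\ell=o(n)$ and $9/r\le9/1024<1/70$. By the cycle bound in B.4 and Chebyshev's inequality, with probability $1-o(1)$ each graph has at most $n/70$ nodes that are not good.

The expected number of pairs of $\ell$-edge paths, one in each graph, with the same label sequence is at most $(3\cdot2^{\ell-1}n)^2r^{-\ell-1}=O(n^{-2})$. We may assume there are none.

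Let $X$ be the set of pairs $(u,v)$ of good nodes of $G$ and $H$ with equal labels. Form a graph $\Pi$ on $X$ by joining $(u,v)$ to $(u',v')$ when $u\sim u'$ and $v\sim v'$. By goodness, distinct neighbors of a vertex of $\Pi$ differ in both coordinates. A cycle in $\Pi$ would thus project to arbitrarily long non-backtracking walks through good nodes of both graphs. Their first $\ell$ steps would be paths with equal label sequences. Hence $\Pi$ is a forest.

Write $D=D(G,H)$. Let $S$ be optimal, and let $S'$ agree with $S$ on $X$ and vanish elsewhere. The removed mass is $\beta\le nD+n/35$. Both graphs are cubic, so $E=A_GS'-S'A_H$ satisfies $\|E\|_1\le nD+6\beta$.

Take $(u,v)\in X$ and $u'\sim u$. No other neighbor of $u'$ has the label of $u$. So $(A_GS')_{u'v}=S'_{uv}$, and distinct triples $(u,v,u')$ give distinct entries $(u',v)$. Moreover, $(S'A_H)_{u'v}$ equals $S'_{u'v'}$ if $(u,v)$ has a neighbor $(u',v')$ in $\Pi$, and is zero otherwise. Thus
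$$\|E\|_1\ge\sum_{x\in X}\Big[(3-\deg_\Pi x)S'_x+\sum_{x'\sim x}|S'_x-S'_{x'}|\Big].$$

Let $X_a=\{x:S'_x>a\}$, and let $e(X_a)$ be the number of edges it spans. Since $\Pi$ is a forest, $e(X_a)\le|X_a|$. Integrating over level sets gives
$$\|E\|_1\ge\int_0^\infty\big(3|X_a|-2e(X_a)\big)\,da\ge\int_0^\infty|X_a|\,da=n-\beta.$$
It follows that $n\le nD+7\beta\le8nD+n/5$, so $D\ge1/10$. $\square$

## C PROOF FOR LEMMAS

### C.1 PROOF FOR LEMMA 1

*Proof.* (a) In a simple configuration, every node has the same label and the same multiset of neighboring $\bar\chi$-colors as in $G_0$. Induction on $l\le L$ shows that $c_l$ agrees with its value in $G_0$. Conversely, every graph with $c_L=\chi$ arises from exactly $\prod_{v,\tau}d_{v,\tau}!$ simple configurations, where $d_{v,\tau}$ counts the stubs of type $\tau$ at $v$. The class $\mathcal C$ is a disjoint union of renumbered copies of this set of graphs.

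(b) Let $n_\tau$ be the number of stubs of type $\tau$. If $n_\tau<4j$, this type contributes at most $4j\le4\Delta^j$.

Otherwise, fix a stub $s$ of type $\tau$ at a node $u$. Traverse a cycle of length $i\le j$ from $u$ so that it returns through $s$. There are at most $\Delta^i$ ways to choose the successive outgoing stubs. Expose their partners in order. Given the first $i-1$ pairs, the last outgoing stub is matched to $s$ with probability at most $1/(n_\tau-2j)\le2/n_\tau$. Summing over $i$ and $s$ again gives at most $4\Delta^j$. There are at most $q^2$ types.

(c) Group the pairs by their unordered type. Parallel pairs lie in the same group. Call a pair *defective* if it is a loop or is parallel to another pair. By (b), with probability at least $1/2$ there are at most $8q^2\Delta^2$ defective pairs. We repair such a configuration.

First, match every group with at most $3\Delta^2$ pairs as it is matched in $G_0$. Any remaining defective pair $uv$ lies in a larger group. At most $3\Delta^2$ pairs touch the closed neighborhoods of $u$ and $v$, so this group contains a pair $xy$ that avoids them. Orient it so that the stubs at $u$ and $x$ have the same type, and replace $uv,xy$ by $uy,xv$.

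This switch increases $|E(G(M))|$. Removing $uv$ loses no edge, and removing $xy$ loses at most one. Two new edges appear, unless both old pairs were loops, in which case none is lost and one appears. So at most $8q^2\Delta^2$ switches make the configuration simple.

At least half of all configurations are therefore within distance $s=19q^2\Delta^2$ of a simple one. A ball of radius $s$ has at most $(\Delta n)^{2s}$ elements, since each is determined by its new pairs. This proves (c).

(d) Expose the $m$ pairs one at a time. Transposing two possible partners of the current stub gives a bijection between their completions that changes at most two pairs. So the Doob martingale of $Y=\mathrm{dist}(M,\mathcal A)$ has increments bounded by $2$. By Azuma's inequality, each one-sided deviation of size $s/2$ has probability at most $e^{-s^2/(16\bar dn)}$. Since $Y=0$ on $\mathcal A$, the hypothesis forces $\mathbb EY<s/2$. The upper tail gives the claim. $\square$

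### C.2 PROOF FOR LEMMA 2

*Proof.* The group $\Gamma=\prod_\tau\mathfrak S_{n_\tau}$ of type-preserving stub permutations acts on functions of $M$. Define
$$\mathcal L=\sum_\tau\frac2{n_\tau}\sum_{\{s,s'\}\text{ of type }\tau}\big(I-(s\ s')\big),$$
where $\tau$ ranges over the types that occur. This operator is positive semidefinite and commutes with $\Gamma$. Let $\tilde F$ be the projection of $F$ onto the eigenspaces with eigenvalue at most $k$.

**Approximation.** Run the stationary Markov chain with generator $-\mathcal L$ for time $1/k$. The number $J$ of transpositions applied is Poisson with mean at most $2m/k\le t$. Each transposition causes at most four edge edits. By (1),
$$\mathbb E\|F(M_0)-F(M_{1/k})\|^2\le\omega^2\,\mathbb E(1+4J/t)^2\le41\omega^2.$$
The left side equals $\sum_\theta2(1-e^{-\theta/k})\,\mathbb E\|F^{(\theta)}\|^2$, where $F^{(\theta)}$ is the component with eigenvalue $\theta$. The weights exceed $1$ for $\theta>k$. Hence $\mathbb E\|F-\tilde F\|^2\le41\omega^2$.

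**Degree.** We use two standard facts about the irreducible representation of $\mathfrak S_N$ indexed by a partition $\lambda$.

- The sum of all transpositions acts as the scalar $\sum_{(i,j)\in\lambda}(j-i)$ (Diaconis & Shahshahani, 1981). This scalar is at most $\sum_i\binom{\lambda_i}2\le N(\lambda_1-1)/2$.
- By the branching rule, the representation contains a nonzero vector fixed by the pointwise stabilizer of $N-\lambda_1$ points.

By the first fact, $\mathcal L$ acts on an irreducible representation $(\lambda^\tau)_\tau$ of $\Gamma$ with eigenvalue at least $\sum_\tau(n_\tau-\lambda_1^\tau)$. Suppose the eigenvalue is at most $k$. By the second fact and irreducibility, the representation is spanned by vectors each of which is fixed by the pointwise stabilizer of some set $W$ of at most $k$ stubs.

A function fixed by this stabilizer depends only on the pairs of $M$ inside $W$. Indeed, let $M$ and $M'$ have the same such pairs. Fix $W$, send the outside $M$-partners of stubs in $W$ to the corresponding $M'$-partners, and match up the remaining pairs type by type. This element of the stabilizer sends $M$ to $M'$.

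By Möbius inversion, such a function is a linear combination of indicators $\mathbf 1[P\subseteq M]$ with $P$ inside $W$. Consequently,
$$\tilde F_v(M)=\sum_{|P|\le k}w(P,v)\,\mathbf 1[P\subseteq M]\tag{7}$$
for some vectors $w(P,v)$.

**Symmetry.** Consider the group of pairs $(\pi,g)$, where $\pi$ is a $\chi$-preserving permutation of the nodes and $g\in\Gamma$ carries the stubs at each $v$ to those at $\pi v$. Equivariance gives $F_{\pi v}(gM)=F_v(M)$. The same holds for $\tilde F$, because $\mathcal L$ commutes with $g$. Averaging (7) over this group, we may assume $w(gP,\pi v)=w(P,v)$.

Any isomorphism between the colored rooted multigraphs of $(P,v)$ and $(P',v')$ extends to such a $(\pi,g)$. This is because the colors of the endpoints of a pair determine its stub types, and nodes of equal color have equal stub counts. So $w(P,v)$ depends only on the rooted pattern, as required.

For a kernel, the same argument applies with the root omitted. $\square$

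### C.3 PROOF FOR LEMMA 3

*Proof.* We use induction on the number of components of the rooted pattern $Q$. The connected case is immediate. Otherwise, write $Q=Q_1\sqcup Q_2$, where $Q_2$ is a component that does not contain the root.

The product $N_{Q_1}(M,v)N_{Q_2}(M)$ counts ordered pairs $(P_1,P_2)$ of subsets of $M$. Grouping them by $P_1\cup P_2$ gives
$$N_{Q_1}(M,v)\,N_{Q_2}(M)=\sum_{Q'}a_{Q'}N_{Q'}(M,v).$$
Here $a_{Q'}$ counts the ways to cover the edges of $Q'$ by a rooted copy of $Q_1$ and a copy of $Q_2$. It does not depend on $M$ or $v$, and every $Q'$ that occurs has at most $k$ edges.

If the two copies share no node, then $Q'=Q$, and $a_Q\ge1$. If they share a node, then $Q'$ has fewer components than $Q$, because $Q_2$ is connected. Solving for $N_Q(M,v)$ completes the induction. The unrooted case is the same. $\square$
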